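# A Short Proof of the Approximation Guarantee for Edge Service Placement with Multiple Service Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server may store several implementations of a deep learning service, each with its own accuracy, delay and size. Hudson, Khamfroush and Lucani formulated the choice among them as the PIES problem. Their main result is that its objective is monotone and submodular, and that the problem therefore has a $(1-1/\mathrm e)$-approximation. Their greedy algorithm has this guarantee when all models have the same size, but not in general. The known repair is the analysis of submodular maximization under a knapsack constraint. We give a simpler proof for arbitrary sizes, based on one observation: keeping only the fastest model in each of three accuracy bands preserves two thirds of every user's Quality-of-Service (QoS). A textbook knapsack table then finishes the proof, with no use of submodularity. With more bands, the same proof gives a polynomial-time approximation scheme.

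## I. Introduction

Edge computing serves inference requests close to the users who make them. Storage at the edge is scarce, and one service, such as image classification, may be available as many different neural networks. Users disagree about how to trade accuracy against speed, so it can pay to store more than one. Hudson, Khamfroush and Lucani [1] model this decision as the *Placement of Intelligent Edge Services* (PIES) problem.

The main result of [1] has two parts: total QoS is a monotone submodular function of the placement, and PIES can be approximated within $1-1/\mathrm e$. The second part is derived by treating the storage constraints as a matroid. They are in fact knapsack constraints, and the algorithm proposed there, AGP, has no constant ratio when storage costs differ (§V-A). A correct proof of the general guarantee must therefore use another algorithm.

Our contributions are as follows:

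- We prove the $(1-1/\mathrm e)$ guarantee for **every** PIES instance by a new elementary argument (Lemma 1 and Theorem 5). It uses no outside result.
- The same argument gives ratio $1-1/b-\varepsilon$ in polynomial time, for any fixed integer $b\ge1$ and $\varepsilon\in(0,1]$.
- We give short proofs of the three numbered theorems of [1], including submodularity, and of AGP's guarantee for equal storage costs. These arguments are classical, and we include them so that the whole result is proved in one place.

## II. Related Works

**Service Placement.** PIES was introduced in [1] and later extended to Function-as-a-Service platforms [2]. Our remarks concern the 2021 text [1]. We know of no earlier approximation scheme for PIES.

**Submodular Maximization.** The PIES objective is a facility location function. The submodularity of such functions, and the greedy bound under a cardinality constraint, go back to [3], [4]. Theorem 3 and Theorem 4(a) below reproduce those arguments.

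For a knapsack constraint, Khuller, Moss and Naor [5] (for coverage) and Sviridenko [6] (in general) obtain $1-1/\mathrm e$ by guessing three elements and continuing greedily by gain per unit cost. Feldman, Nutov and Shoham [7] and Kulik, Schwartz and Shachnai [8] show that two guesses suffice. Jiang et al. [9] reduce the number of queries with a longer analysis. Any of [6]–[9], applied to each edge cloud, repairs the claim of [1]. The simplest such proof we know is that of [7], and we compare with it in §VI.

**Representative Sets and Knapsack.** Our banding step adapts the Cube algorithm of Nanongkai et al. [10], which selects a few database tuples that nearly satisfy every linear utility. Our table is the rounding dynamic program of Ibarra and Kim [11], in its multiple-choice form [12]. Neither device is ours. What we add is that banding works for the nonlinear utilities of PIES, and that this removes the need for submodular maximization.

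## III. System Model

We use the model of [1]. All data are rational, and $\mathrm e$ denotes Euler's number.

### A. System Architecture Definition

There are $E$ edge clouds, $U$ users and $S$ services.

- Edge cloud $e$ has communication and computation capacities $K_e,W_e>0$ and storage capacity $R_e\ge0$. It covers a set $\mathcal U_e$ of users.
- User $u$ is covered by exactly one edge cloud $e_u$ and requests one service $s_u$. The user has thresholds $\alpha_u\in[0,1]$ for accuracy and $\delta_u\in[0,\delta_{\max}]$ for delay, where $\delta_{\max}>0$.
- Service $s$ has at most $M$ implementations, called *models*. Model $(s,m)$ has accuracy $A_{sm}\in[0,1]$ and nonnegative communication, computation and storage costs $k_{sm},w_{sm},r_{sm}$.

### B. Quality-of-Service (QoS) Definition

The delay of model $(s,m)$ on edge cloud $e$ is
$$D^e_{sm}=|\mathcal U_e|\left(\frac{k_{sm}}{K_e}+\frac{w_{sm}}{W_e}\right).$$
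For $s=s_u$ and $e=e_u$, the model gives user $u$ the QoS $Q(u,s,m)=\frac12\big[\hat a_{sm}(u)+\hat d_{sm}(u)\big]$, where
$$\hat a_{sm}(u)=\min\{1,\;1-\alpha_u+A_{sm}\},$$
$$\hat d_{sm}(u)=\max\Big\{0,\;\min\Big\{1,\;1-\frac{D^e_{sm}-\delta_u}{\delta_{\max}}\Big\}\Big\}.$$
These are the piecewise definitions of [1] in closed form. Three facts can be read off from them.

- **(F1)** All users of an edge cloud see the same delay for a given model, and a smaller delay never lowers $\hat d$.
- **(F2)** Changing the accuracy by at most $\eta$ changes $\hat a$ by at most $\eta$.
- **(F3)** $Q(u,s_u,m)\ge A_{s_um}/2$, because $\hat a_{s_um}(u)\ge A_{s_um}$ and $\hat d\ge0$.

## IV. Problem Definition

### A. PIES Formulation

A *placement* $P$ is a set of pairs $p=(e,(s,m))$, each meaning that edge cloud $e$ stores model $(s,m)$. It is *feasible* if the storage costs on each $e$ sum to at most $R_e$. A *schedule* assigns each user $u$ to at most one model of $s_u$ stored on $e_u$. Unassigned users receive QoS zero.

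Let $\sigma(P)$ be the largest total QoS of a schedule for $P$. PIES asks for a feasible $P$ maximizing $\sigma(P)$. We call the maximum $\mathrm{OPT}$.

### B. PIES Problem Complexity & Properties

The next three theorems are numbered as in [1].

**Theorem 1.** *PIES is NP-hard.*

*Proof.* Take an instance of the NP-hard 0/1 Knapsack problem with values $v_1,\dots,v_n>0$, weights $c_1,\dots,c_n$ and capacity $C$. Use one edge cloud with $R_1=C$. For item $i$, create a service with one user and one model, of storage cost $c_i$ and accuracy $v_i/v_{\max}$, where $v_{\max}=\max_jv_j$. Set $\alpha_u=1$ and $\delta_u=0$, and set $\delta_{\max}$ and all communication and computation parameters to $1$. Every delay is $2n$, so $\hat d=0$, and storing model $i$ earns exactly $v_i/(2v_{\max})$. The two problems have the same optimal sets. ∎

Using one user per item, rather than $v_i$ users as in [1], keeps the reduction polynomial when values are written in binary.

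For $p=(e,(s,m))$, let $q_u(p)=Q(u,s,m)$ if $e=e_u$ and $s=s_u$, and let $q_u(p)=0$ otherwise. Put $\sigma_u(P)=\max_{p\in P}q_u(p)$, with $\sigma_u(\emptyset)=0$.

**Theorem 2.** *Giving each user its best available model is an optimal schedule. Hence $\sigma(P)=\sum_u\sigma_u(P)$.*

*Proof.* One user's assignment affects neither the options nor the QoS of another. ∎

**Theorem 3.** *The function $\sigma$ is monotone increasing and submodular.*

*Proof.* The marginal gain
$$\sigma(P\cup\{p\})-\sigma(P)=\sum_u\max\{0,\;q_u(p)-\sigma_u(P)\}$$
is nonnegative. It cannot increase as $P$ grows, since no $\sigma_u(P)$ decreases. ∎

## V. Efficient Algorithm Design

Theorem 2 settles scheduling, so only placement remains. Different edge clouds share neither users nor storage, so a ratio proved for each edge cloud holds for their sum. **In the proofs below we fix one edge cloud**, with capacity $R$. A placement is then a set $X$ of models, with total storage cost $r(X)$.

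Each user requests a single service. Hence, if $X_s$ denotes the models of service $s$ in $X$,
$$\sigma(X)=\sum_{s=1}^S\sigma(X_s).\tag{1}$$

### A. The Greedy Algorithm

AGP [1] repeatedly adds, among the unplaced models that still fit, one that increases $\sigma$ the most. The following theorem explains why another algorithm is needed. It is not used later.

**Theorem 4.** *(a) If all storage costs are equal, AGP is a $(1-1/\mathrm e)$-approximation. (b) For arbitrary storage costs, AGP has no positive constant ratio.*

*Proof.* (a) Let $\kappa$ be the largest size of a feasible set. We may assume $\kappa\ge1$. AGP makes $\kappa$ steps, and at each step every unplaced model fits. If $O$ is optimal and $P$ is the current set, Theorem 3 gives
$$\mathrm{OPT}-\sigma(P)\le\sum_{p\in O}\big[\sigma(P\cup\{p\})-\sigma(P)\big].$$
Since $|O|\le\kappa$, each step closes at least a $1/\kappa$ fraction of the gap. The final gap is at most $(1-1/\kappa)^\kappa\,\mathrm{OPT}\le\mathrm{OPT}/\mathrm e$.

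(b) Let $R=n\ge2$, and take $n+1$ services with one model each. Give every model accuracy $1$ and delay $0$, so that a served user has QoS $1$. One service has storage cost $n$ and two users. Each of the others has storage cost $1$ and one user. AGP stores the large model and earns $2$, while $\mathrm{OPT}=n$. ∎

In this example the maximal feasible sets have sizes $1$ and $n$, so the feasible sets do not form a matroid.

### B. A Few Implementations Suffice

The following lemma is the key step.

**Lemma 1.** *Let $b\ge1$ be an integer. Every set $X$ of models of one service has a subset $X'$ with $|X'|\le b$ such that*
$$\sigma_u(X')\ge(1-1/b)\,\sigma_u(X)\quad\text{for every user }u.$$

*Proof.* We may assume that $X\neq\emptyset$, and we need only consider users of this service. Let $A^*$ be the highest accuracy in $X$. Cut $[0,A^*]$ into $b$ bands of width $A^*/b$ (a single band if $A^*=0$). Let $X'$ consist of one fastest model of $X$ from each occupied band.

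Move user $u$ from its best model in $X$ to the model kept from the same band. By (F1), $\hat d$ does not fall. By (F2), $\hat a$ falls by at most $A^*/b$. So $u$ loses at most $A^*/(2b)$. This is at most $\sigma_u(X)/b$, because (F3), applied to the most accurate model, gives $\sigma_u(X)\ge A^*/2$. ∎

### C. Approximation Algorithm

Call a set $X$ of at most $b$ models of one service a *bundle* if $r(X)\le R$. Let $\mathcal B_s$ be the family of bundles of service $s$, including the empty bundle. By Lemma 1, little is lost by choosing one bundle per service. By (1), the values of the chosen bundles add. This is a multiple-choice knapsack problem, which Algorithm 1 solves by rounding.

> **Algorithm 1: Bundle Placement** (run on each edge cloud)
>
> 1. Let $V$ be the largest value $\sigma(X)$ of a bundle. If $V=0$, return $\emptyset$.
> 2. Put $\theta=\varepsilon V/S$, and give each bundle the *score* $\pi(X)=\lfloor\sigma(X)/\theta\rfloor$.
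> 3. Set $C(0,0)=0$. For $s=1,\dots,S$ and integers $0\le t\le S^2/\varepsilon$, compute
> $$C(s,t)=\min_{X\in\mathcal B_s}\big[r(X)+C(s-1,\,t-\pi(X))\big],$$
> reading undefined entries as $\infty$.
> 4. Take the largest $t$ with $C(S,t)\le R$. Trace back the bundles attaining this entry, and return their union.

**Theorem 5.** *For every PIES instance, integer $b\ge1$ and rational $\varepsilon\in(0,1]$, Algorithm 1 returns a feasible placement $P$ with*
$$\sigma(P)\ge(1-1/b-\varepsilon)\,\mathrm{OPT}.$$
*For fixed $b$, it runs in time polynomial in the input length and $1/\varepsilon$. In particular, $b=3$ and $\varepsilon=1/30$ give a polynomial-time algorithm with ratio $19/30>1-1/\mathrm e$.*

*Proof.* Apply Lemma 1 to each service of an optimal placement. This gives bundles $T_1,\dots,T_S$ that fit together and, by (1), satisfy
$$\sum_s\sigma(T_s)\ge(1-1/b)\,\mathrm{OPT}.$$
If $V=0$, the left side is zero and the bound is immediate. Assume $V>0$.

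Each score is at most $S/\varepsilon$, so the table covers every possible total score. By induction on $s$, the entry $C(s,t)$ is the least storage needed to reach total score $t$ with one bundle from each of $\mathcal B_1,\dots,\mathcal B_s$. The returned bundles $P_1,\dots,P_S$ therefore have the largest total score among all choices that fit. Rounding loses at most $\theta$ per service, so
$$\sigma(P)\;\ge\;\theta\sum_s\pi(P_s)\;\ge\;\theta\sum_s\pi(T_s)\;\ge\;\sum_s\sigma(T_s)-S\theta.$$
Every bundle is feasible on its own, so $S\theta=\varepsilon V\le\varepsilon\,\mathrm{OPT}$. This proves the ratio.

Each service has at most $(M+1)^b$ bundles. Evaluating the bundles and filling the tables for all edge clouds takes $O\big((bU+ES^3/\varepsilon)(M+1)^b\big)$ arithmetic operations, on rationals of polynomial length. Finally, $19/30>1-1/\mathrm e$ because $\mathrm e<30/11$. ∎

## VI. Comparison of Proofs

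The proof through [7, Lemmas 4–6] starts from submodularity and proceeds in five steps:

1. Guess the most valuable pair in an optimal solution.
2. Bound the gain per unit cost of each greedy step from below.
3. Split into cases according to whether some optimal element ceases to fit.
4. Unroll an exponential recurrence for the remaining gap.
5. Pay for the blocked element with the guessed pair, using submodularity again and the inequality $2/\mathrm e\ge1-1/\mathrm e$.

Our proof has two steps: exchange a model for the fastest one in its band, and round the values in a knapsack table. It needs no marginal gains, no analysis of a greedy trajectory and no treatment of a blocked element. The number $\mathrm e$ enters only in the last numerical comparison.

The simplification is specific to PIES. It relies on (1) and (F1)–(F3), whereas [7] handles every monotone submodular function, a class for which improving on $1-1/\mathrm e$ by a constant is NP-hard [13]. Algorithm 1 is also a dynamic program rather than a greedy rule. For a greedy rule with unequal costs, one should still use [6]–[9]. We make no claim about practical running time.

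## VII. Conclusions

The submodularity theorem and the $(1-1/\mathrm e)$-approximability asserted in [1] hold for all PIES instances, although AGP itself can fail when storage costs differ. Approximability has an elementary explanation: a few implementations of a service serve every user almost as well as any larger collection does. The same explanation shows that PIES, while NP-hard, can be approximated within any fixed ratio below $1$.

## References

[1] N. Hudson, H. Khamfroush, and D. E. Lucani, "QoS-aware placement of deep learning services on the edge with multiple service implementations," arXiv:2104.15094, 2021.

[2] N. Hudson, H. Khamfroush, M. Baughman, D. E. Lucani, K. Chard, and I. Foster, "QoS-aware edge AI placement and scheduling with multiple implementations in FaaS-based edge computing," *Future Generation Computer Systems*, 2024.

[3] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser, "Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms," *Management Science*, vol. 23, 1977.

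[4] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[5] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Information Processing Letters*, vol. 70, 1999.

[6] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Operations Research Letters*, vol. 32, 2004.

[7] M. Feldman, Z. Nutov, and E. Shoham, "Practical budgeted submodular maximization," arXiv:2007.04937, 2020.

[8] A. Kulik, R. Schwartz, and H. Shachnai, "A refined analysis of submodular greedy," arXiv:2102.12879, 2021.

[9] Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen, "Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization," arXiv:2612.21633, 2026.

[10] D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, and J. Xu, "Regret-minimizing representative databases," *Proceedings of the VLDB Endowment*, vol. 3, 2010.

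[11] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *Journal of the ACM*, vol. 22, 1975.

[12] E. L. Lawler, "Fast approximation algorithms for knapsack problems," *Mathematics of Operations Research*, vol. 4, 1979.

[13] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.
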